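# Learning the Causal Composite Mediators: Sharp Bounds, Recovery and Inference in a Linear Pathway Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A score built from $p$ mediators can have a large product of path coefficients although nothing is transmitted through it. We ask which composites are causal and how many observations are needed to learn them. The mediators are modelled as an unknown invertible linear mixture of $p$ latent pathways, which follow a linear structural model with independent disturbances.

With Gaussian disturbances, the pathway effects are identified only up to an explicit polytope, and the maximal indirect effect of He (2026) is the sharp upper bound on the sum of the positive effects. Non-Gaussian pathways are identified. Separating them without supervision, however, is believed to require about $p^{k/2}$ observations in polynomial time, where $k\ge3$ is the order of the first nonzero higher cumulant.

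We show that the exposure and outcome remove this barrier for the pathways that matter. Assume sub-Gaussian tails and path vectors of constant order. A polynomial-time algorithm, **PathIE**, uses $O(p/\eta^{k-2})$ observations to recover every pathway whose $k$th cumulant is bounded away from zero and whose effect is at least a fraction $\eta\ge1/p$ of the path strength. No sparsity or condition-number bound is needed. A lower bound for low-degree polynomial estimators has the same exponent when $\eta=p^{-s}$, $0<s\le1/2$. For a recovered pathway with skewness or excess kurtosis bounded away from zero, we construct root-$n$ confidence intervals for its effect when $p\log^4n=o(n)$.

## 1 Introduction

An exposure such as age acts on disease through biological processes that are rarely measured directly. A study records a panel of proteins or transcripts, each reflecting many processes at once. The investigator would like one score for each process that carries the effect, together with the size of the effect it carries.

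He (2026) turned the choice of a score into an optimisation problem. For an exposure $A$, a panel $X\in\mathbb R^p$ and an outcome $Y$, let $h(w)$ be the product of the two regression path coefficients of the composite $w^\top X$. The MaxIE algorithm maximises $h$ in closed form by bisecting the angle between two path vectors.

The product $h(w)$ is a causal effect when the composite satisfies sequential ignorability, and maximisation does not enforce that condition. Suppose that
$$X_1=A+\xi_1,\qquad X_2=\xi_2,\qquad Y=X_2+\varepsilon,$$
with independent standardised disturbances. No causal path leads from $A$ to $Y$, yet the composite $X_1+X_2$ has $h=1/2$. It joins a process that responds to the exposure with a different process that drives the outcome.

**The causal objective.** We describe the processes by latent pathways $L\in\mathbb R^p$, which may influence one another:
$$L=\alpha A+\Lambda L+\xi,\qquad X=GL,\qquad Y=\gamma A+b^\top L+\varepsilon. \tag{1}$$
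Put $B=G(I-\Lambda)^{-1}$ and $\beta=(I-\Lambda)^{-\top}b$. Then
$$M=\alpha A+\xi,\qquad X=BM,\qquad Y=\gamma A+\beta^\top M+\varepsilon. \tag{2}$$
Raising $A$ by one unit in the equation for $L_j$, and nowhere else, changes $Y$ by
$$\theta_j=\alpha_j\beta_j .$$
This is the path-specific effect (Pearl, 2001) along all paths that begin with the edge $A\to L_j$. If $L_j$ has no latent parent, then $M_j=L_j$ and $\theta_j$ is its natural indirect effect.

Each $M_j$ is a composite: $M_j=w_j^\top X$, where $w_j^\top$ is the $j$th row of $B^{-1}$. We call these the *causal composites*. Our aim is to find those with large $|\theta_j|$ and to estimate their effects.

### Related Work

**Composite and latent mediators.** Principal-component scores (Huang and Pan, 2016), directions of mediation (Chén et al., 2018) and MaxIE define composites through second moments. Recent latent-variable methods focus on the effect through all latent mediators jointly (Bo et al., 2026; Poux-Médard et al., 2026; Yadav et al., 2026). Lahiry et al. (2026) obtain root-$n$ inference without sparsity for the total indirect effect and for observed coordinates. They assume Gaussian mediator errors with known covariance. Here the covariance and the relevant coordinates are both unknown.

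**Independent component analysis.** Identification through non-Gaussianity is classical (Comon, 1994; Shimizu et al., 2006). So are cumulant matrices (Cardoso and Souloumiac, 1993), the FastICA iteration (Hyvärinen and Oja, 1997) and its limit theory for fixed $p$ (Ollila, 2010).

The closest work is that of Auddy and Yuan (2025), on sources with nonzero excess kurtosis. They show that order $p$ observations suffice statistically, while low-degree methods need order $p^2$ up to logarithms. They give tractable, asymptotically normal estimators for sample sizes of at least that order. For a single source with first nonzero higher cumulant of order $k$, the corresponding barrier is $p^{k/2}$ (Dudeja and Hsu, 2024).

**Side information and computation.** Reference signals have long been used to guide source separation (Lu and Rajapakse, 2006). Informative starting points reduce sample requirements in tensor PCA (Montanari and Richard, 2014) and in online learning of one direction (Ben Arous et al., 2021). Our starting point is supplied by the mediation problem itself. It may be weak, and equally correlated with many non-Gaussian sources.

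Our random restarts follow Anandkumar et al. (2014). Our lower bound uses the cumulant inequality of Schramm and Wein (2022), with conditioning on latent variables as in Even et al. (2025).

**Our contributions.**

*(i) What MaxIE measures.* We determine the identified set of the pathway effects and show that the MaxIE value is a sharp causal bound in the Gaussian case (Section 3).

*(ii) Recovery from linearly many observations.* Under A1–A3 below, PathIE recovers every pathway with $k$th cumulant bounded away from zero and effect share at least $\eta$, from $O(p/\eta^{k-2})$ observations (Section 4). For fixed $\eta$ this is linear in $p$, whatever $k$ is.

*(iii) Inference with nearly as many mediators as observations.* Given a consistent pilot estimate and a non-Gaussianity condition, the effect of a pathway has a root-$n$ normal estimator when $p\log^4n=o(n)$ (Section 5).

*(iv) A matching exponent.* For $\eta=p^{-s}$ with $0<s\le1/2$, low-degree polynomials cannot recover the pathway from polynomially fewer observations than PathIE uses. On the hard instances they do not even improve on MaxIE asymptotically (Section 6).

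All proofs are in the Supplementary Material at the end of the paper.

## 2 Problem Setup

We observe $n$ independent copies of $(A,X,Y)$ and use the following assumptions.

- **A1** *(Linear pathways)* Equations (1) hold, $G$ is invertible, and $\Lambda$ is strictly triangular in some unknown ordering.
- **A2** *(Independent disturbances)* The variables $A,\xi_1,\dots,\xi_p,\varepsilon$ are centred and mutually independent. We take $\operatorname{Var}A=\operatorname{Var}\xi_j=1$ and write $\sigma^2=\operatorname{Var}\varepsilon<\infty$.
- **A3** *(Tails and signal)* These variables have sub-Gaussian norm at most $K$, and $K^{-1}\le\|\alpha\|,\|\beta\|,\sigma\le K$.

The disturbances may have different laws, and any number of them may be Gaussian. The matrix $B$ may be dense and arbitrarily ill-conditioned.

On a given sample, let $\hat a$ be the vector of least-squares slopes of $X$ on $A$. Let $\hat V$ and $\hat z$ be the sample means of $(X-\hat aA)(X-\hat aA)^\top$ and $(X-\hat aA)Y$. The population versions of $\hat a,\hat V,\hat z$ are $B\alpha$, $BB^\top$ and $B\beta$. Hence
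$$\hat h(w)=\frac{(w^\top\hat a)(w^\top\hat z)}{w^\top\hat Vw},\qquad
h(w)=\frac{(u^\top\alpha)(u^\top\beta)}{\|u\|^2},\quad u=B^\top w. \tag{3}$$
In particular, $h(w_j)=\theta_j$.

The *path strength* is $S=\|\alpha\|\|\beta\|$. For $p\ge2$, the largest and smallest values of $h$ are $h_\pm=(\alpha^\top\beta\pm S)/2$ (He, 2026). The *share* of pathway $j$ is
$$\eta_j=|\theta_j|/S .$$
By the Cauchy–Schwarz inequality, $\sum_j\eta_j\le1$.

We measure error by $\operatorname{dist}(w,w_j)=\sin\angle(B^\top w,e_j)$. Its square is one minus the squared partial correlation of $w^\top X$ and $M_j$ given $A$.

Fix an integer $k\ge3$ and a number $\kappa>0$, and let $\kappa_j$ be the $k$th cumulant of $\xi_j$. This is the skewness for $k=3$ and the excess kurtosis for $k=4$. Unless stated otherwise, constants $c,C$ depend only on $(k,K,\kappa)$.

## 3 Sharp Bounds for the Pathway Effects

Let $\mathcal G$ be the set of indices for which $\xi_j$ is Gaussian.

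**Proposition 1 (Identified set).** *Assume A1–A2, and consider all models satisfying A1–A2 that give the same law of $(A,X,Y)$. Up to relabelling of the pathways:*

*(i) for $j\notin\mathcal G$, the effect $\theta_j$ is the same in all these models, as is $w_j$ up to sign;*

*(ii) the remaining effects range over exactly the set*
$$\Big\{t\in\mathbb R^{\mathcal G}:\ \sum_jt_j=\alpha_{\mathcal G}^\top\beta_{\mathcal G},\quad \sum_j|t_j|\le\|\alpha_{\mathcal G}\|\,\|\beta_{\mathcal G}\|\Big\}. \tag{4}$$

*In every case $\sum_j\max(\theta_j,0)\le h_+$. If all disturbances are Gaussian, some compatible model attains equality.*

The proof combines the Darmois–Skitovich theorem with the Schur–Horn theorem (Section S1).

This gives the MaxIE value a causal meaning that does not require its composite to be ignorable. It is the largest total concordant effect compatible with the second moments. The composite itself is usually a mixture of pathways. If two pathways have positive effects, then $h_+>\max_j\theta_j$, so the maximiser of $h$ is not a causal composite.

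## 4 Recovery of the Causal Composites

### 4.1 Geometric Reduction

In the latent coordinates $u=B^\top w$, the concordant and suppression bisectors are
$$v_\pm=\frac12\Big(\frac{\alpha}{\|\alpha\|}\pm\frac{\beta}{\|\beta\|}\Big).$$
They have norm at most one and satisfy
$$v_{+,j}^2-v_{-,j}^2=\theta_j/S. \tag{5}$$
A pathway with share $\eta$ therefore has overlap at least $\sqrt\eta$ with one of the bisectors, in any dimension. A random direction has overlap of order $p^{-1/2}$.

For a random vector $x$, its *cumulant matrix* in direction $v$ has entries
$$\operatorname{cum}\big(\underbrace{v^\top x,\dots,v^\top x}_{k-2},\,x_i,\,x_l\big).$$
If $x=U\xi$, with $U$ orthogonal and columns $u_j$, this matrix is
$$T(v)=\sum_j\kappa_j\langle u_j,v\rangle^{k-2}u_ju_j^\top. \tag{6}$$

At a bisector, each pathway of interest has an eigenvalue of order at least $\eta^{(k-2)/2}$, and only $O(1/\eta)$ eigenvalues can be so large. Ties may prevent us from reading off the pathways directly. The large eigenvalues nevertheless span a small subspace, and random directions in that subspace break the ties.

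### 4.2 Algorithm and Guarantee

Choose $\eta\in[1/p,1]$ and a confidence parameter $t\ge1$. Set
$$\delta=\sqrt{(p+t)/n},\qquad \lambda_0=\kappa(\sqrt\eta/2)^{k-2},\qquad R=\lceil C_1t\,\eta^{-C_1}\rceil .$$
Given vectors $x_i$, let $\hat T(v)$ be the cumulant matrix of the empirical distribution of $x_i\mathbf 1\{|v^\top x_i|\le\delta^{-1/k}\}$. A *leading* eigenvector is one whose eigenvalue has the largest modulus.

**PathIE** splits the data into four equal folds.

1. *Bisect.* Compute $\hat a,\hat z,\hat V$ on fold 1. On the other folds put $x=\hat V^{-1/2}(X-\hat aA)$. Let $\hat v_\pm$ be half the sum and half the difference of the unit vectors along $\hat V^{-1/2}\hat a$ and $\hat V^{-1/2}\hat z$. These are the two MaxIE solutions in whitened coordinates.
2. *Reduce.* On fold 2, let $\mathcal S_\pm$ be the span of the eigenvectors of $\hat T(\hat v_\pm)$ whose eigenvalues exceed $\lambda_0/2$ in modulus.
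3. *Separate.* Draw $R$ independent uniform unit vectors $v$ from each nonzero $\mathcal S_\pm$. For each, compute a leading eigenvector $y$ of $\hat T(v)$ on fold 3.
4. *Check.* For each $y$, compute $\hat T(y)$ on fold 4. Keep its leading eigenvector $\hat u$ if one eigenvalue has modulus at least $\kappa/2$ and all others have modulus at most $\kappa/4$.
5. *Back-transform.* Choose a maximal subset of the kept vectors with pairwise inner products at most $1/2$ in modulus. Return the weights $\hat w=\hat V^{-1/2}\hat u$.

**Proposition 2 (Recovery).** *Assume A1–A3. There are constants $C_0,C_1,C$ such that, if*
$$n\ge C_0\,\frac{p+t}{\eta^{k-2}}, \tag{7}$$
*the following hold with probability at least $1-3e^{-t}$.*

*(i) The returned weights correspond to distinct non-Gaussian pathways. Each returned $\hat w$ and its pathway $j$ satisfy*
$$\operatorname{dist}(\hat w,w_j)\le C\delta,\qquad |\hat h(\hat w)-\theta_j|\le C\delta,$$
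*where $\hat h$ is computed on fold 1.*

*(ii) Every pathway with $|\kappa_j|\ge\kappa$ and $\eta_j\ge\eta$ is returned.*

*The cost is $O(Rnp^2)$. If steps 2–3 are replaced by an exponential-time search over a sufficiently fine net of the sphere, then $n\ge C_0(p+t)$ suffices and (ii) holds without the condition on $\eta_j$.*

The proof shows that each $\hat T(v)$ is within $C\delta$ of a matrix of the form (6), and then follows the eigenvectors through the steps (Section S2). Condition (7) says that this error is smaller than the eigenvalue created by the bisector.

For fixed $\eta$ and $t$, the sample size, error rate and cost are all of the same order as in least squares with $p$ coefficients. The distinction from unsupervised separation matters at biobank scale. The application of He (2026) has $n=38{,}383$ and $p=2{,}916$, so $p^2$ is about $8.5$ million.

## 5 Inference for a Pathway Effect

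The error $\sqrt{p/n}$ of a learned composite is too large to ignore in a confidence interval. We remove its systematic part by iteration and then correct for the attenuation caused by its random part.

A *refinement step* takes a score $N$, linear in $(X,A)$, and a fresh block of data. It computes the sample moments $\hat\mu_l$ of $N$ and regresses
$$N^{k-1}-\hat\mu_{k-1}-(k-1)\hat\mu_{k-2}N \tag{8}$$
on $(X,A)$ without an intercept. The fitted linear function is the new score. This is a FastICA update written as a regression.

Start from a pilot weight $\hat w_0$ computed on $o(n)$ observations, and proceed as follows.

1. Set aside $1+\lceil\log_2n\rceil$ further blocks of size $\lfloor n/\log^2n\rfloor$. Use the first to form $N=\hat w_0^\top(X-\hat aA)$, and take one refinement step on each of the others in turn.
2. Split the remaining data into three equal folds. Apply one more step to the same score on each fold, and retain the three coefficient vectors of $X$.
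3. With $w$ from one fold, $w'$ from the next and $(\hat a,\hat z,\hat V)$ from the third, compute
$$\frac{(w^\top\hat a)(w'^\top\hat z)}{w^\top\hat Vw'}. \tag{9}$$
Let $\hat\theta_j$ be the average of (9) over the three cyclic assignments.

Formula (9) uses one estimate of the composite as an instrument for the other, a device also used for polygenic scores (DiPrete et al., 2018).

Write $\mu_l=E\xi_j^l$, and define
$$\Delta_j=\mu_k-(k-1)\mu_{k-2},\qquad \omega_j=\frac{\mu_{2k-2}-\mu_{k-1}^2-\mu_k^2}{\Delta_j^2}.$$
We have $\Delta_j=\kappa_j$ when $k\in\{3,4\}$, and also when the cumulants of orders $3,\dots,k-1$ vanish. A subscript $-j$ deletes coordinate $j$.

**Proposition 3 (Asymptotic normality).** *Consider models satisfying A1–A3 with fixed $K$ and $p\log^4n/n\to0$. Let $j$ be a pathway with $|\Delta_j|\ge\kappa$ and $n(\alpha_j^2+\beta_j^2)\to\infty$. If $\operatorname{dist}(\hat w_0,w_j)\to0$ in probability, then*
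$$\sqrt n\,(\hat\theta_j-\theta_j)/\varsigma_j\ \Rightarrow\ \mathcal N(0,1),$$
*where*
$$\varsigma_j^2=\beta_j^2+\alpha_j^2\big(\|\beta_{-j}\|^2+\sigma^2\big)+\omega_j\,\|\beta_j\alpha_{-j}+\alpha_j\beta_{-j}\|^2. \tag{10}$$
*The plug-in estimator in Section S3 satisfies $\hat\varsigma_j/\varsigma_j\to1$ in probability. Thus $\hat\theta_j\pm1.96\,\hat\varsigma_j/\sqrt n$ has limiting coverage 95%.*

The proof rests on the fact that the population update squares the error in each latent coordinate separately. After logarithmically many steps the error is spread thinly over the coordinates, and the bias of the last step is $o_p(n^{-1/2})$ (Section S3).

The first two terms of (10) are the variance of Sobel (1982) for a known mediator. The third is the cost of learning the mediator, and it does not grow with $p$.

For the pathways in Proposition 2(ii), PathIE supplies the pilot from $n/\log n$ observations whenever $(p+\log n)\log n=o(n\eta^{k-2})$. For those pathways the condition $n(\alpha_j^2+\beta_j^2)\to\infty$ is automatic.

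## 6 A Computational Lower Bound

Exhaustive search needs only $O(p)$ observations, so the factor $\eta^{-(k-2)}$ in (7) is not an information-theoretic requirement. We now show that low-degree polynomial estimators cannot avoid it.

Let $u=p^{-1/2}(s_1,\dots,s_p)$, where the $s_a\in\{-1,1\}$ are independent with mean $\sqrt\rho$. Let $v=p^{-1/2}(1,\dots,1)$. In (2), take $B$ orthogonal with first column $u$, and set $\alpha=\beta=B^\top v$ and $\gamma=0$. All of $A,\xi_2,\dots,\xi_p,\varepsilon$ are standard normal.

The causal composite is then $w_1=u$, and the population MaxIE weight is $v$. The share $\eta_1=\langle u,v\rangle^2$ is at least $\rho/2$ with probability at least $1-e^{-p\rho/25}$, by Hoeffding's inequality. Expectations below are over both $u$ and the data.

**Proposition 4 (Low-degree threshold).** *For each $k\ge3$ there are a constant $C_k$ and a standardised sub-Gaussian law for $\xi_1$, with nonzero $k$th cumulant, such that the following holds. Suppose*
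$$p^{-1/2}\le\rho\le(C_kD^8)^{-1},\qquad \tau:=(C_kD^8)^k\,\frac{n\rho^{k-2}}p\le1 .$$
*Then every $\mathbb R^p$-valued polynomial $f$ and every $\mathbb R^{p\times p}$-valued polynomial $F$ of degree at most $D$ in the data satisfy*
$$(E\langle f,u\rangle)^2\le(1+\tau)\,\rho\;E\|f\|^2,\qquad (E\langle F,uu^\top\rangle)^2\le3\rho^2\,E\|F\|_F^2. \tag{11}$$

The proof bounds the best correlation by a sum over connected graphs, in which each leaf costs a factor $\rho$ and each cycle a factor $1/p$ (Section S4).

The constant estimator $f=v$ already attains $\rho$ in the first bound. When $\tau\to0$, therefore, no polynomial of degree $D$ improves asymptotically on the population MaxIE weight. The second bound shows that the obstacle is not an ambiguity of sign.

For example, let $\rho=p^{-s}$ with $0<s\le1/2$. PathIE succeeds with $O(p^{1+s(k-2)})$ observations. With $p^{1+s(k-2)-\epsilon}$ observations, polynomials fail even at degree $p^{\epsilon'}$, for some $\epsilon'>0$. As $s$ rises from $0$ to $1/2$, the threshold moves from $p$ to the unsupervised barrier $p^{k/2}$.

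## 7 Conclusion

In the linear pathway model, the MaxIE bisector has two roles. Its value is the best bound on concordant mediation that second moments allow. Its direction overlaps every pathway with a large effect, which makes sufficiently non-Gaussian pathways of this kind learnable from $O(p)$ observations. Their effects then admit standard confidence intervals in nearly the same regime.

**Limitations.** The model is linear, the mixing is square and invertible, and there is no separate measurement error. Assumption A2 excludes unmeasured confounding. The constants are not optimised, and the exponent of $1/\eta$ in the running time depends on $(k,K,\kappa)$. We report no numerical experiments. Proposition 4 is a theorem about polynomials, and only evidence about other efficient algorithms. It concerns finding the composite, which may be harder than estimating its effect.

**Future directions.** It would be useful to extend Proposition 3 to $p$ proportional to $n$, and to allow nonlinear dependence within groups of pathways.

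## Supplementary Material

### S1 Proof of Proposition 1

Consider a second compatible model, marked by primes. Its second moments agree with those of the first, so
$$B'\alpha'=B\alpha,\qquad B'B'^\top=BB^\top,\qquad B'\beta'=B\beta .$$
Thus $Q=B'^{-1}B$ is orthogonal, $\alpha'=Q\alpha$ and $\beta'=Q\beta$. The vector $Q\xi$ has the law of $\xi'$, and hence has independent coordinates.

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian (see Comon, 1994). For $j\notin\mathcal G$, column $j$ of $Q$ therefore has a single nonzero entry. That entry is $\pm1$, and by orthogonality it is the only nonzero entry in its row. This proves (i).

Conversely, any orthogonal transformation of the coordinates in $\mathcal G$ gives a compatible model with $\Lambda'=0$. The possible vectors $\theta'_{\mathcal G}$ are therefore exactly the diagonals of the orthogonal conjugates of
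$$\tfrac12(\alpha_{\mathcal G}\beta_{\mathcal G}^\top+\beta_{\mathcal G}\alpha_{\mathcal G}^\top).$$
For $|\mathcal G|\le1$, (ii) is immediate. Otherwise this matrix has eigenvalues $\lambda_+,0,\dots,0,\lambda_-$, where $\lambda_\pm=(\alpha_{\mathcal G}^\top\beta_{\mathcal G}\pm\|\alpha_{\mathcal G}\|\|\beta_{\mathcal G}\|)/2$.

By the Schur–Horn theorem (Horn, 1954), the diagonals are exactly the vectors majorised by the eigenvalues. Since $\lambda_-\le0\le\lambda_+$, majorisation means $\sum t_j=\lambda_++\lambda_-$ and $\sum\max(t_j,0)\le\lambda_+$. This is (4).

Finally, $\sum|\theta_j|\le S$ gives $\sum\max(\theta_j,0)\le h_+$. In the Gaussian case, an eigenbasis gives equality. ∎

### S2 Proof of Proposition 2

All matrix norms here are operator norms. By (7), $\delta\le C_0^{-1/2}\eta^{(k-2)/2}$. We choose $C_0$ last. Let $\bar\kappa\ge\kappa$ be a constant bounding all $|\kappa_j|$. Fix $c_0>0$ such that $4\bar\kappa c_0\le\kappa/8$ and $(1-c_0^2)^{k/2}\ge3/4$.

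**Step 1: whitening.** With probability at least $1-e^{-t}$, the fold-1 second-moment matrix of $(A,\xi,\varepsilon/\sigma)$ is within $C\delta$ of the identity (Vershynin, 2018, Theorem 4.6.1). We condition on such a fold. Then
$$\|B^{-1}\hat a-\alpha\|+\|B^{-1}\hat z-\beta\|+\|B^{-1}\hat VB^{-\top}-I\|\le C\delta. \tag{S1}$$
By (3), this gives $\sup_w|\hat h(w)-h(w)|\le C\delta$.

Put $F=\hat V^{-1/2}B$. By (S1), its orthogonal polar factor $U$ satisfies $\|F-U\|\le C\delta$. Moreover,
$$x=F\xi+f_0A\ \text{ with }\ \|f_0\|\le C\delta,\qquad \|\hat v_\pm-Uv_\pm\|\le C\delta. \tag{S2}$$
Define $T$ by (6), using the columns $u_j$ of this $U$.

**Step 2: concentration.** Fix $J\ge1$ and $\|v\|\le1$. We claim that, on any other fold,
$$\|\hat T(v)-T(v)\|\le C_J\delta\quad\text{with probability at least }1-e^{-J(p+t)}. \tag{S3}$$

The population cumulant matrix of $x$ is
$$F\operatorname{diag}\big(\kappa_j(F^\top v)_j^{k-2}\big)F^\top+\kappa_A(f_0^\top v)^{k-2}f_0f_0^\top,$$
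where $\kappa_A$ is the $k$th cumulant of $A$. By Step 1, it is within $C\delta$ of $T(v)$.

Let $\tilde x=x\mathbf 1\{|v^\top x|\le\delta^{-1/k}\}$, and fix a unit vector $y$. Then $y^\top\hat T(v)y$ is a fixed polynomial in the sample means of
$$Z=(v^\top\tilde x)^l(y^\top\tilde x)^{l'},\qquad l\le k-2,\quad l'\le2 .$$
Since $x$ is sub-Gaussian, truncation changes each expectation by at most $C\exp(-c\delta^{-2/k})\le C\delta$. For integers $q\ge2$, Cauchy–Schwarz gives
$$E|Z|^q\le\delta^{-(q-2)}E\big[|v^\top x|^{2l}|y^\top x|^{l'q}\big]\le q!\,C^q\delta^{-(q-2)} .$$

Bernstein's inequality therefore applies with variance $C$ and scale $C/\delta$. Outside an event of probability $2e^{-J'(p+t)}$, each sample mean is within $C_{J'}(\delta+\delta^{-1}\delta^2)$ of its expectation. A union bound over a $1/4$-net of at most $9^p$ vectors $y$, with $J'$ large, proves (S3).

The algorithm evaluates $\hat T$ at most $4R+2$ times, always at an argument independent of the fold in use. Since $\eta\ge1/p$, we have $\log(4R+2)\le C(p+t)$. With probability at least $1-e^{-t}$, all these evaluations thus have error at most $\delta'=C\delta$.

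We will use one perturbation fact. Suppose that $Tu=\lambda u$ with $\|u\|=1$, and that $\|\hat T-T\|\le\delta'$. Let $\Pi$ project onto the eigenspaces of $\hat T$ with eigenvalues of modulus at most $\lambda'<|\lambda|$. Since $\Pi(\hat T-\lambda I)u=\Pi(\hat T-T)u$,
$$\|\Pi u\|\le\delta'/(|\lambda|-\lambda'). \tag{S4}$$

**Step 3: the subspace.** Fix $j$ with $|\kappa_j|\ge\kappa$ and $\eta_j\ge\eta$. Let $\hat v$ and $\mathcal S$ be the bisector and subspace whose sign is that of $\theta_j$.

By (5) and (S2), $|\langle u_j,\hat v\rangle|\ge\sqrt\eta/2$. The eigenvalue of $T(\hat v)$ at $u_j$ therefore has modulus at least $\lambda_0$. For large $C_0$, (S4) gives
$$\|P_{\mathcal S^\perp}u_j\|\le2\delta'/\lambda_0\le c_0 .$$
By Weyl's inequality, $d=\dim\mathcal S$ is at most the number of $l$ with $\bar\kappa|\langle u_l,\hat v\rangle|^{k-2}\ge\lambda_0/4$. Each such $l$ has $\langle u_l,\hat v\rangle^2\ge c\eta$. Hence $d\le C/\eta$, with a constant that does not depend on $C_0$ or $C_1$.

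**Step 4: breaking ties.** Generate a uniform direction as $v=g/\|g\|$, with $g$ standard normal in $\mathcal S$. Let $\tilde u$ be the unit vector along $P_{\mathcal S}u_j$. Write $g=\zeta\tilde u+g'$, where $\zeta\sim\mathcal N(0,1)$ is independent of $g'\perp\tilde u$.

The variables $\langle u_l,g'\rangle$ are centred normal, with variances $\sigma_l^2\le1$ that sum to at most $d$. Put $r^2=2\log(8d)$. Since $r^2\ge2$, we have $e^{-r^2/(2\sigma_l^2)}\le\sigma_l^2e^{-r^2/2}$. Therefore
$$P\big(\max_l|\langle u_l,g'\rangle|>r\big)\le2de^{-r^2/2}=\tfrac14 .$$
Markov's inequality gives $P(\|g'\|^2>4d)\le1/4$. By independence, the event
$$\max_l|\langle u_l,g'\rangle|\le r,\qquad\|g'\|^2\le4d,\qquad\zeta\ge r/c_0$$
has probability at least $c\eta^C$.

On this event $\langle u_j,g\rangle\ge\zeta/2$ and $\|g\|^2\le5d\zeta^2$. For $l\ne j$ we have $|\langle u_l,\tilde u\rangle|\le c_0$, and so $|\langle u_l,g\rangle|\le2c_0\zeta$. It follows that the eigenvalue $\lambda$ of $T(v)$ at $u_j$ satisfies $|\lambda|\ge c\eta^{(k-2)/2}$. All other eigenvalues have modulus at most $|\lambda|/8$. For large $C_0$, Weyl's inequality and (S4) show that the leading eigenvector $y$ of $\hat T(v)$ has $\sin\angle(y,u_j)\le c_0$.

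Choose $C_1$ so that all $R$ draws miss this event with probability at most $e^{-2t/\eta}\le\eta e^{-t}$. There are at most $1/\eta$ pathways to consider. With probability at least $1-e^{-t}$, each of them therefore has such a candidate $y$.

**Step 5: the check.** Suppose $\sin\angle(y,u_j)\le c_0$ and $|\kappa_j|\ge\kappa$. Then $T(y)$ has one eigenvalue of modulus at least $3\kappa/4$, and the others have modulus at most $\kappa/8$. Since $\delta'\le\kappa/16$ for large $C_0$, the candidate passes the check.

Conversely, let $y$ be any candidate that passes. Then $\|T(y)\|\ge7\kappa/16$, so some $u_l$ has an eigenvalue of at least this modulus. In particular $\kappa_l\ne0$. By (S4), the kept vector satisfies $\sin\angle(\hat u,u_l)\le C\delta$. For the candidates of Step 4, necessarily $l=j$.

The $u_l$ are orthonormal, so the final selection leaves exactly one vector for each pathway found. Since $B^\top\hat w=F^\top\hat u$ is within $C\delta$ of $\pm e_l$, both bounds in (i) follow. This proves (i) and (ii).

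Forming and diagonalising each cumulant matrix costs $O(np^2)$. For the exhaustive version, let $y$ range over a $c_0$-net of size at most $(3/c_0)^p$. Bound (S3) holds on the whole net when $J$ is large, and Step 5 applies unchanged. ∎

### S3 Proof of Proposition 3

We first bound the error of least squares in a fixed direction, using a leave-one-out argument. The regression is allowed to be misspecified.

**Lemma.** *Let $x\in\mathbb R^d$ have independent, centred, unit-variance coordinates with sub-Gaussian norm at most $K$. Let $r$ satisfy $E[xr]=0$ and $\|r\|_{L^q}\le C_q$ for all $q$. Take $m\ge Cd$ independent copies of $(x,r)$. Let $\mathcal E$ be the event $\sum_ix_ix_i^\top\succeq mI/2$, and on it write the least-squares coefficient as*
$$\operatorname{LS}(r)=\frac1m\sum_ix_ir_i+\Psi .$$
*Then $P(\mathcal E^c)\le2e^{-cm}$. For every unit vector $y$ and fixed $q\ge2$,*
$$\|\mathbf 1_{\mathcal E}\,y^\top\Psi\|_{L^q}\le C_q'\sqrt d/m .$$

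*Proof.* Constants may depend on $q$. The probability bound is the covariance bound used in Section S2.

Put $H=(I+\sum_ix_ix_i^\top)^{-1}$ and $\tilde b=H\sum_ix_ir_i$. The Marcinkiewicz–Zygmund inequality bounds $\|\sum_ix_ir_i\|$ by $C\sqrt{dm}$ in $L^q$. On $\mathcal E$, $\operatorname{LS}(r)$ and $\tilde b$ differ by at most $4m^{-2}\|\sum_ix_ir_i\|$. It therefore suffices to bound
$$\psi=y^\top\Big(\tilde b-\frac1m\sum_ix_ir_i\Big).$$

Let $H_i$ and $\tilde b_i$ omit observation $i$, and put $\ell_i=x_i^\top H_ix_i$. The covariance bound, together with $\|H_i\|\le1$ on its exponentially unlikely exceptional event, gives in every fixed $L^q$
$$\|mH_i-I\|=O(\sqrt{d/m}),\qquad\|\tilde b_i\|=O(\sqrt{d/m}),\qquad\ell_i=O(d/m).$$
Independence of the coordinates gives $\operatorname{Var}(\ell_i\mid H_i)\le C\|H_i\|_F^2$. Hence $\|\ell_i-\operatorname{tr}H_i\|_{L^2}\le C\sqrt d/m$.

By the Sherman–Morrison formula,
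$$E\psi=m\,E\,\frac{y^\top H_1x_1r_1}{1+\ell_1}.$$
Replacing $\ell_1$ by $\operatorname{tr}H_1$ makes this expectation zero, because $E[xr]=0$. Cauchy–Schwarz then gives $|E\psi|\le C\sqrt d/m$.

Deleting observation $i$ changes $\psi$ by
$$\frac{y^\top H_ix_i\,(r_i-x_i^\top\tilde b_i)}{1+\ell_i}-\frac{y^\top x_ir_i}{m}.$$
Since $(x_i,r_i)$ is independent of $(H_i,\tilde b_i)$, the preceding bounds show that this has $L^q$ norm at most $Cm^{-1}\sqrt{d/m}$. The $i$th Doob martingale increment of $\psi$ has at most twice that norm. Burkholder's inequality gives $\|\psi-E\psi\|_{L^q}\le C\sqrt d/m$. ∎

**Step 1: one refinement.** Relabel so that $j=1$. Least squares is equivariant, so we may use the coordinates $x=(\xi,A)\in\mathbb R^d$, with $d=p+1$. The update (8) is homogeneous, so we may scale each score as
$$N=u^\top x,\qquad u=e_1+\nu,\quad\nu_1=0 .$$
Assume $\|\nu\|\le c_1$ for a small constant $c_1$. Define
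$$\Phi(u)=E[xN^{k-1}]-(k-1)E[N^{k-2}]\,u,\qquad r=N^{k-1}-EN^{k-1}-x^\top E[xN^{k-1}].$$
On a block of size $m$, the updated coefficient is $\Phi(u)+\zeta$, where
$$\zeta=\operatorname{LS}(r)-(\hat\mu_{k-1}-EN^{k-1})\operatorname{LS}(1)-(k-1)(\hat\mu_{k-2}-EN^{k-2})\,u. \tag{S5}$$
The lemma applies to $r$ and to the constant $1$. It gives $\|\mathbf 1_{\mathcal E}\,y^\top\zeta\|_{L^4}\le Cm^{-1/2}$ for every unit vector $y$.

For $l\ne1$, write $N=N'+\nu_lx_l$, with $N'$ independent of $x_l$. The binomial theorem gives
$$E[x_lN^{k-1}]=(k-1)\nu_lE[N'^{\,k-2}]+O(\nu_l^2),\qquad EN^{k-2}=E[N'^{\,k-2}]+O(\nu_l^2).$$
The linear terms cancel in $\Phi_l$. Together with continuity of the first coordinate, this yields
$$|\Phi_l(u)|\le C\nu_l^2\quad(l\ne1),\qquad\Phi_1(u)=\Delta_1+O(\|\nu\|). \tag{S6}$$

Choose $c_1$, and then $c_2$, small enough. On $\mathcal E\cap\{\|\zeta\|\le c_2\}$, the rescaled update $e_1+\nu^+$ then satisfies
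$$|\nu_l^+|\le\tfrac12|\nu_l|+C|\zeta_l|\quad\text{for all }l,\qquad\|\nu^+\|\le c_1. \tag{S7}$$
By Markov's inequality, this event fails with probability at most $Cd/m$.

**Step 2: spreading the error.** The initial score has $\|\nu\|=o_p(1)$. With $m=\lfloor n/\log^2n\rfloor$, the probability that one of the $\lceil\log_2n\rceil$ steps fails is $O(p\log^3n/n)=o(1)$.

Iterate (S7) in the vector norms $\ell_2$ and $\ell_4$. The initial error is multiplied by at most $1/n$, and the noise terms enter with geometrically decreasing weights. The resulting score has
$$\|\nu\|_2=O_p(\sqrt{d/m})=o_p(1),\qquad\|\nu\|_4=O_p(d^{1/4}m^{-1/2}).$$
By (S6) and the assumption on $p$,
$$\|\Phi_{-1}(u)\|_2\le C\|\nu\|_4^2=O_p(\sqrt d/m)=o_p(n^{-1/2}). \tag{S8}$$

**Step 3: the last refinement.** Each final fold has $(1+o(1))n/3$ observations. Let $\mathbb P_f$ denote the average over fold $f$, and let $e_1+\nu^{(f)}$ be its rescaled update. Then $\|\nu^{(f)}\|=o_p(1)$. Put
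$$r_0=\xi_1^{k-1}-\mu_{k-1}-\mu_k\xi_1,$$
so that $\|r-r_0\|_{L^4}\le C\|\nu\|$.

Let $y\perp e_1$ have bounded norm and depend only on data outside fold $f$. Along $y$, the last two terms of (S5) are $O_p(1/n)$ and $O_p(n^{-1/2}\|\nu\|)$. The lemma and (S8) therefore give
$$y^\top\nu^{(f)}=\mathbb P_f\big[(y^\top x)\,r_0\big]/\Delta_1+o_p(n^{-1/2}). \tag{S9}$$
In particular, $y^\top\nu^{(f)}=O_p(n^{-1/2})$.

**Step 4: the estimator.** For the weights in (9), the vectors $B^\top w$ and $B^\top w'$ are the $\xi$-parts of two such updates. Write them as $e_1+\pi$ and $e_1+\pi'$. Applying (S9) with $y$ along $\pi'$ gives
$$\pi^\top\pi'=O_p(n^{-1/2})\|\pi'\|=o_p(n^{-1/2}).$$

Let $\mathbb P$ average over the evaluation fold, which is independent of $(\pi,\pi')$. The first factor of (9) is
$$w^\top\hat a=\alpha_1+\pi^\top\alpha+\mathbb P[A\xi_1]+o_p(n^{-1/2}).$$

For the second factor, put
$$\beta^*=\frac{(e_1+\pi')^\top\beta}{1+\pi^\top\pi'}=\beta_1+\pi'^\top\beta+o_p(n^{-1/2}).$$
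Up to an $O_p(1/n)$ term from residualising on $A$, the quantity $w'^\top\hat z-\beta^*w^\top\hat Vw'$ is the average of
$$(\xi_1+\pi'^\top\xi)\big\{\beta^\top\xi+\varepsilon-\beta^*(\xi_1+\pi^\top\xi)\big\}.$$
Given $(\pi,\pi')$, this variable is centred and is within $o_p(1)$ in $L^2$ of $\xi_1(\beta_{-1}^\top\xi_{-1}+\varepsilon)$. Also $w^\top\hat Vw'\to1$ in probability. Hence
$$\frac{w'^\top\hat z}{w^\top\hat Vw'}=\beta_1+\pi'^\top\beta+\mathbb P\big[\xi_1(\beta_{-1}^\top\xi_{-1}+\varepsilon)\big]+o_p(n^{-1/2}).$$

Multiply the two expansions, apply (S9), and average over the cyclic assignments. Each fold plays each role once, so
$$\hat\theta_1-\theta_1=\frac13\sum_f\mathbb P_f\phi+(|\alpha_1|+|\beta_1|)\,o_p(n^{-1/2})+O_p(1/n),$$
where
$$\phi=\beta_1A\xi_1+\alpha_1\xi_1(\beta_{-1}^\top\xi_{-1}+\varepsilon)+(\beta_1\alpha_{-1}+\alpha_1\beta_{-1})^\top\xi_{-1}\,\frac{r_0}{\Delta_1}.$$

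The three terms of $\phi$ are centred and uncorrelated, because $E[\xi_1r_0]=0$. Since $Er_0^2=\omega_1\Delta_1^2$, their variances sum to (10). By A3, $\varsigma_1$ is comparable to $|\alpha_1|+|\beta_1|$. The remainders are therefore $o_p(\varsigma_1/\sqrt n)$, and $E\phi^4\le C\varsigma_1^4$. Lyapunov's theorem gives the normal limit.

**Step 5: the variance estimate.** Rewrite (10) as
$$\varsigma_1^2=\beta_1^2+\alpha_1^2\{\operatorname{Var}(Y\mid A)-\beta_1^2\}+\omega_1\big\{\beta_1^2\|\alpha\|^2+\alpha_1^2\|\beta\|^2+2\theta_1\alpha^\top\beta-4\theta_1^2\big\}.$$
We estimate its ingredients as follows.

- For $\|\alpha\|^2$, $\|\beta\|^2$ and $\alpha^\top\beta$, use $\hat a^\top\hat V^{-1}\hat a$, $\hat z^\top\hat V^{-1}\hat z$ and $\hat a^\top\hat V^{-1}\hat z$. These are consistent by (S1).
- For $\operatorname{Var}(Y\mid A)$, use the residual variance. For $\omega_1$, use the moments of the standardised score from Step 2 on the final folds. Both are consistent.
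- For $(\alpha_1,\beta_1)$, use the two factors in Step 4 after scaling so that $w^\top\hat Vw=1$, and use their product for $\theta_1$. Up to a common sign, the errors of these factors are $o_p(|\alpha_1|+|\beta_1|)$.

Since $\varsigma_1^2\ge c(\alpha_1^2+\beta_1^2)$, we obtain $\hat\varsigma_1/\varsigma_1\to1$ in probability. ∎

### S4 Proof of Proposition 4

We use the following result of Schramm and Wein (2022, Theorem 2.2 and its cumulant interpretation). Let $(\phi,W)\in\mathbb R\times\mathbb R^N$ have finite moments, and let $g\sim\mathcal N(0,I_N)$ be independent of it. Every real polynomial $f$ of degree at most $D$ satisfies
$$\big(E[f(W+g)\phi]\big)^2\le E[f(W+g)^2]\sum_{H\in\mathbb N^N:\,|H|\le D}\frac{\mathcal K_H^2}{H!}. \tag{S10}$$
Here $\mathcal K_H$ is the joint cumulant of $\phi$ and $H_i$ copies of each $W_i$.

**Step 1: the source.** There is a bounded variable $\chi$ whose first $k-1$ moments are standard normal and whose $k$th moment is not. To construct it, take the Gauss–Hermite rule with $k+1$ nodes. Its weights are positive and its Vandermonde matrix is invertible. A small change of weights can therefore alter the $k$th moment while preserving all lower ones.

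Let $|\chi|\le b_k$, and let $c_l$ be the $l$th cumulant of $\chi$. A set of size $l$ has at most $l^l$ ordered partitions, so the moment formula for cumulants gives $|c_l|\le(b_kl)^l$. Take $\xi_1=(\chi+g_0)/\sqrt2$, with $g_0$ an independent standard normal variable. Its $k$th cumulant is nonzero.

**Step 2: an additive model.** We have $X_i=vA_i+B\xi^{(i)}$ and $Y_i=v^\top X_i+\varepsilon_i$. The data are thus a fixed invertible linear transformation of $(A_i,B\xi^{(i)},\varepsilon_i)$. The pairs $(A_i,\varepsilon_i)$ are independent of everything else. Averaging them out of a polynomial preserves its inner product with any function of $u$, and does not increase its degree or second moment.

Jointly with $u$, the vectors $\sqrt2\,B\xi^{(i)}$ have the law of $W_i+g_i$, where
$$W_i=\chi_iu+(I-uu^\top)g_i'$$
and $g_i,g_i'$ are independent standard normal vectors. We apply (S10) with $\phi=s_1\cdots s_r$, for $r\in\{1,2\}$. The term $H=0$ equals $\rho^r$.

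**Step 3: one cumulant.** View $H\ne0$ as a bipartite multigraph, with an edge $(i,a)$ for each copy of $W_{ia}$. Let it have $\ell$ edges, involve $m$ observations, and involve $q$ coordinates outside $\{1,\dots,r\}$.

Apply the law of total cumulance (Brillinger, 1969), conditioning on $u$. It writes $\mathcal K_H$ as a sum, over partitions of its arguments, of joint cumulants of the conditional cumulants of the blocks. A partition can contribute only if it has three properties.

- The variable $\phi$ forms a block by itself, because it is constant given $u$.
- Every other block lies within one observation, by conditional independence.
- Every such block has size at least $k$. Smaller blocks have conditional cumulants that do not depend on $u$, and a joint cumulant of two or more arguments vanishes if one is constant.

A block of size $l\ge k$ with coordinates $a_1,\dots,a_l$ has conditional cumulant $c_lp^{-l/2}s_{a_1}\cdots s_{a_l}$. In particular, $\mathcal K_H\ne0$ requires $\ell\ge km$.

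Merge the coordinates $1,\dots,r$ into one root vertex. If the resulting graph is disconnected, then $\phi$ and the block monomials split into two independent groups, and their joint cumulant vanishes. Hence $\mathcal K_H\ne0$ also requires
$$\nu:=\ell-m-q\ge0 .$$

The monomial $\phi\prod_{(i,a)\in H}s_a$ has total degree $\ell+r$ and involves $q+r$ signs. The number $o$ of signs that occur exactly once therefore satisfies
$$o\ge2(q+r)-(\ell+r)=\ell-2m-2\nu+r .$$
Each of these signs contributes a factor $\sqrt\rho$ to every term in the moment expansion of the joint cumulant.

There are at most $\ell^\ell$ partitions. For each, the product of the $|c_l|$ is at most $(b_k\ell)^\ell$. The outer cumulant has at most $\ell$ arguments, so the absolute coefficients of its moment expansion sum to at most $\ell^\ell$. Thus
$$\mathcal K_H^2\le(b_k^2D^6)^\ell\,p^{-\ell}\rho^{\,\ell-2m-2\nu+r}.$$

**Step 4: summation.** At most $n^mp^q(2D^2)^\ell$ multigraphs have given $(\ell,m,q)$. Since $p\rho^2\ge1$,
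$$n^mp^{q-\ell}\rho^{\,\ell-2m-2\nu+r}
=\rho^r\Big(\frac{n\rho^{k-2}}p\Big)^m\rho^{\,\ell-km}(p\rho^2)^{-\nu}
\le\rho^r\Big(\frac{n\rho^{k-2}}p\Big)^m\rho^{\,\ell-km}.$$

For given $(\ell,m)$ there are at most $2^\ell$ values of $q$. Put $\Gamma=4b_k^2D^8$ and $C_k=8b_k^2$. Then $\Gamma\rho\le1/2$ and $\Gamma^kn\rho^{k-2}/p\le\tau/8$, so
$$\sum_{0<|H|\le D}\mathcal K_H^2\le\rho^r\sum_{m\ge1}(\tau/8)^m\sum_{i\ge0}2^{-i}\le\tau\rho^r .$$
The sum in (S10) is therefore at most $(1+\tau)\rho^r$.

By symmetry, this bound holds for every $s_a$ with $r=1$, and for every $s_as_{a'}$, $a\ne a'$, with $r=2$. Summing over the coordinates of $f$ and applying Cauchy–Schwarz gives the first inequality in (11). The diagonal entries of $uu^\top$ equal $1/p$, so the same argument for $F$ gives the factor $(1+\tau)\rho^2+1/p\le3\rho^2$. ∎
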